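# Rotation Amplifies Local Privacy: The Optimal Price of Protection Against Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private learning in dimension $d$ is practical only with a large privacy parameter $\varepsilon$. The usual justification is that an adversary with limited prior information still cannot reconstruct a secret whose entropy exceeds $\varepsilon$. We show that the mechanisms used for this purpose protect much more. Suppose that users' updates are subgaussian with effective dimension $D$, and that the adversary has $s$ nats of information about a user beyond the population distribution. Then *every* $\varepsilon$-locally private mechanism, applied after a *public* random rotation, protects every secret with an effective privacy parameter of order $\varepsilon(\varepsilon+s+1)/D$. This holds under adaptive composition, and it covers rotationally symmetric mechanisms such as PrivUnit without modification. We prove a matching lower bound for all interactive local protocols, differentially private or not. Together, these determine the minimax rate of mean estimation under protection against reconstruction, for secrets of at least logarithmic entropy. When $D\asymp d$ and $s\lesssim\sqrt{kd}$, protecting all secrets of entropy $k\le d$ costs a factor $\sqrt{d/k}$ in sample size, whereas analyses based on differential privacy require $d/k$.

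## 1 Introduction

In federated learning, a server fits a model from updates that users compute on their own records. An update can disclose the record behind it, so each user may wish to randomize it before sending. A mechanism $M$ is *$\varepsilon$-locally differentially private* if
$$
\mathbb P(M(x)\in S)\le e^{\varepsilon}\,\mathbb P(M(x')\in S)\qquad\text{for all }x,x',S. \tag{1}
$$
For updates in $\mathbb R^d$ and $1\le\varepsilon\le d$, this constraint multiplies the number of users needed by order $d/\varepsilon$ [6, 11].

Bhowmick, Duchi, Freudiger, Kapoor, and Rogers [6] therefore proposed taking $\varepsilon\gg1$ and seeking protection against *reconstruction* by adversaries who know little about the user. If such an adversary can guess a secret $f(X)$ with prior probability $p$, then (1) bounds its success probability by $e^\varepsilon p$. They also introduced PrivUnit, a mechanism that attains the factor $d/\varepsilon$. Asi, Feldman, and Talwar [1] later proved it exactly optimal among unbiased non-interactive protocols.

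Subsequent work has refined the conversion from privacy parameters to reconstruction bounds [3, 13, 17]. Recently, Cairney-Leeming, Bombari, and Mondelli [9] located the transition for recovering an entire $d$-dimensional record at a privacy budget of order $d$. Such conversions become vacuous once the budget exceeds the entropy $k=\log(1/p)$ of the secret. This is unavoidable if one uses only (1), because randomized response applied to the secret reveals it at $\varepsilon=k$. Bounds through the mutual information between record and message [22] face the same barrier, as that information is of order $\varepsilon$ for PrivUnit.

Many secrets that matter are short: a diagnosis, an address, an account number. For these, existing theory asks for a sample larger by the factor $d/k$. We ask whether this is the true price of protection.

### 1.1 Our approach and results

We allow the adversary to know the population, control the server, see all other records, and hold $s$ nats of side information about the target. We measure how spread out the updates are by an effective dimension $D\le d$. Every population has $D\ge1$, and well-conditioned Gaussian updates have $D\asymp d$. Our results are as follows.

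1. **Amplification (Theorem 1).** For any $\varepsilon$-locally private mechanism preceded by a public random rotation, any two hypotheses about the user within the side-information limit have Rényi divergence $O(\alpha\,\varepsilon(\varepsilon+s+1)/D)$ at every order $\alpha>1$. Thus even a balanced binary attribute stays hidden when $1\ll\varepsilon\ll\sqrt D$.

2. **Reconstruction (Theorem 2).** The same effective parameter controls approximate reconstruction of any function of the record, in any metric.

3. **Optimality (Theorem 3).** Protecting secrets of entropy $k$ has the same minimax cost in mean estimation as local differential privacy at level $\varepsilon_\star\wedge d$, where
$$
\varepsilon_\star:=k+\frac{kD}{s+\sqrt{kD}}. \tag{2}
$$
PrivUnit attains this rate. With $n$ users and $k\ge5\log(nd)$, no interactive local protocol improves on it.

For $k\le d$, the resulting factors in sample size are:

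| Population and adversary | Via differential privacy | Optimal |
|---|---|---|
| $D\asymp d$, $s\le\sqrt{kd}$ | $d/k$ | $\sqrt{d/k}$ |
| $D\asymp d$, $\sqrt{kd}\le s\le d$ | $d/k$ | $s/k$ |
| $D\le k$ or $s\ge D$ | $d/k$ | $d/k$ |

The last row shows that the approach of [6] is optimal for unrestricted populations. The first shows that the price falls to its square root for well-spread ones.

### 1.2 Why a large privacy parameter can reveal little

A rotated message may carry $\varepsilon$ nats about the update, but it does so in a random frame. This information becomes evidence about a fixed secret only to the extent that the updates the adversary still considers possible point in a common direction. Those updates form a subpopulation of mass roughly $e^{-s-\varepsilon}$ or more. Such a subpopulation has at most a fraction $(s+\varepsilon+1)/D$ of its energy in any one direction. We make this reasoning precise by a heat flow on the rotation group.

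The closest mathematical precedent is in communication complexity. Raz [20] showed that $O(\sqrt d)$ bits describe a unit vector well enough to decide which of two complementary subspaces contains it. Our lower bound adapts his idea. Klartag and Regev [16] proved that random subspaces sample large subsets of the sphere accurately, and our Lemma 1 extends their sampling theorem from subspheres to general measures. Heat-flow monotonicity on spheres and groups is a method from the theory of Brascamp–Lieb inequalities [5, 10].

Indistinguishability of input distributions is the subject of Pufferfish and distribution privacy [14, 15, 19]. There, an $\varepsilon$-locally private mechanism is known to give parameter $\varepsilon$ [14]. Random projections have been used for computational efficiency [2] and, when kept secret, as a source of privacy [7]. Our adversary sees the rotation.

## 2 Privacy protections

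Throughout, $d\ge2$, $\sigma$ is the uniform distribution on $\mathbb S^{d-1}$, and $\lesssim$ and $\asymp$ hide numerical constants. All spaces are standard Borel. We use versions of densities for which the ratio bound (1) holds everywhere. We write $\mathsf D_\alpha$ for the Rényi divergence.

### 2.1 Adversaries with limited prior information

Let $P$ be the population distribution on a record space $\mathcal X$. The priors with at most $s$ nats of side information are
$$
\mathcal P(s):=\{\pi:\ \pi\text{ is a probability measure and }\pi\le e^sP\}.
$$
This set contains $P$ conditioned on any event of probability at least $e^{-s}$. It follows the plausible priors of [6], except that we bound the density of the whole record rather than that of one feature.

Let $\mathcal U$ be the family of maps $u:\mathcal X\to\mathbb S^{d-1}$ that the server may query, such as normalized gradients at different parameter values. Define
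$$
\Lambda(t):=\sup_{u\in\mathcal U}\ \sup_{\pi\in\mathcal P(t)}\big\|\mathbb E_\pi[u(X)u(X)^\top]\big\|_{\rm op}\le1 .
$$

**Definition 1.** A random unit vector $U$ is *$D$-spread* if $\mathbb E\exp(D\langle v,U\rangle^2)\le e$ for every $v\in\mathbb S^{d-1}$.

If every $u(X)$ is $D$-spread under $P$, Jensen's inequality gives $\exp(D\,\mathbb E_\pi\langle v,u(X)\rangle^2)\le e^{t+1}$ for $\pi\in\mathcal P(t)$. Hence
$$
\Lambda(t)\le\min\{1,(t+1)/D\}. \tag{3}
$$

Every unit vector is $1$-spread. If $S$ is uniform on the unit sphere of an $m$-dimensional subspace, the even moments of $\langle v,S\rangle$ are at most those of $\mathsf N(0,1/m)$, so
$$
\mathbb E\exp(t\langle v,S\rangle^2)\le(1-2t/m)^{-1/2},\qquad 0\le t<m/2. \tag{4}
$$
Thus $\sigma$ is $(2d/5)$-spread. If $x\sim\mathsf N(0,\Sigma)$, then $x/\|x\|$ is $D$-spread for $D=\operatorname{tr}\Sigma/(16\|\Sigma\|_{\rm op})$. Indeed, $\mathbb P(\|x\|^2<\frac12\operatorname{tr}\Sigma)\le e^{-D}$, and the complementary event contributes at most $(3/4)^{-1/2}$ to the expectation.

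### 2.2 Rotated mechanisms

A *session* between the server and a user with record $X$ has a fixed finite number of rounds. Based on earlier messages, the server chooses each round $t$ to be one of two kinds.

- **Rotated round.** The server specifies $u_t\in\mathcal U$ and any $\varepsilon_t$-locally private mechanism $M_t$ on $\mathbb S^{d-1}$. The user then draws a fresh uniform $R_t\in SO(d)$ and sends $\big(R_t,\,M_t(R_tu_t(X))\big)$.
- **Plain round.** The user applies an arbitrary $\varepsilon_t$-locally private mechanism to $X$.

The session has *budgets* $(\varepsilon,\varepsilon_0)$ if, along every history, the parameters of rotated rounds sum to at most $\varepsilon$ and those of plain rounds to at most $\varepsilon_0$. We write $Z$ for the transcript and $Q_\pi$ for its law when $X\sim\pi$. Other users' records are independent of $X$, and we regard them as part of the server's randomness, which $Z$ includes.

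Call $M:\mathbb S^{d-1}\to\mathbb R^d$ *equivariant* if $M(Ru)$ has the law of $R\,M(u)$. Then $R^\top M(Ru)$ has the law of $M(u)$, so using $M$ without a rotation is a post-processing of a rotated round. **The divergence and reconstruction bounds below therefore apply to equivariant mechanisms as they are.** PrivUnit, which samples uniformly from a cap around $u$ or from its complement and then rescales, is equivariant.

### 2.3 Protecting against inference and reconstruction

Our main theorem has the form of concentrated differential privacy [8], with priors in place of neighboring records.

**Theorem 1.** *For every session with budgets $(\varepsilon,\varepsilon_0)$ there is a distribution $\nu$ on transcripts with the following property. Let $s\ge0$ and*
$$
\rho:=\varepsilon_0+4\varepsilon\,\Lambda(s+\varepsilon_0+2\varepsilon).
$$
*For all $\pi\in\mathcal P(s)$ and all real $\alpha\notin(0,1)$,*
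$$
\mathbb E_\nu\Big[\Big(\frac{dQ_\pi}{d\nu}\Big)^{\alpha}\Big]\le e^{\rho\alpha(\alpha-1)}. \tag{5}
$$
*Consequently, $\mathsf D_\alpha(Q_\pi\|Q_{\pi'})\le4\rho\alpha$ for all $\pi,\pi'\in\mathcal P(s)$ and $\alpha>1$.*

For $D$-spread queries and $\varepsilon_0=0$, we have $\rho\le4\varepsilon(s+2\varepsilon+1)/D$. The mechanism needs no knowledge of the population or of the secret.

For reconstruction, a *secret* is a measurable map $f$ from $\mathcal X$ to a separable metric space. At tolerance $\tau\ge0$, set
$$
p_\pi(f,\tau):=\sup_v\ \pi\big(\operatorname{dist}(f(X),v)\le2\tau\big).
$$
For exact recovery, $\tau=0$ and this is the best prior probability of guessing $f(X)$.

**Theorem 2.** *Consider a session with budgets $(\varepsilon,\varepsilon_0)$, and let $X\sim\pi\in\mathcal P(s)$. For every secret $f$, tolerance $\tau$, possibly randomized estimator $\widehat v$, and integer $m\ge2$,*
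$$
\mathbb P\big(\operatorname{dist}(f(X),\widehat v(Z))\le\tau\big)\le e^{(m-1)\rho_m}\;p_\pi(f,\tau)^{(1-1/m)^2},
$$
*where $\rho_m:=\varepsilon_0+4\varepsilon\,\Lambda(s+m\varepsilon_0+2m\varepsilon)$.*

Unlike the bound $e^\varepsilon p$ of [6], this result averages over the output and doubles the radius in the prior probability. Neither change can simply be dropped. Take a uniform prior and the cap mechanism for which, given an output $z$, a cap $C_z$ of prior mass $1/(1+e^\varepsilon)$ has posterior mass $1/2$. A secret that is constant on $C_z$ and takes many values elsewhere is breached at that particular output. The cap is also a Euclidean ball, so no amplification holds for $f(x)=x$ without enlarging the radius.

A bound $q$ on the average does imply that the posterior success probability is at most $\sqrt q$, outside a set of outputs of probability $\sqrt q$. The worst-case guarantee (1) also remains in force.

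The theorem even covers noiseless compression. Replacing the output of a $b$-bit quantizer by a uniform message with probability $1/2$ makes it $\log(1+2^b)$-locally private, and at most halves the success of any attack. So any $b$-bit quantizer applied after a public rotation satisfies Theorem 2 with this $\varepsilon$ and an extra factor of $2$.

## 3 Privacy analysis of rotated mechanisms

### 3.1 A moment inequality on the rotation group

Both theorems rest on the next lemma, which requires no smoothness of the likelihood $h$.

**Lemma 1.** *Let $h:\mathbb S^{d-1}\to(0,\infty)$ be measurable, with $\int h\,d\sigma=1$ and $\sup h\le e^\varepsilon\inf h$. Let $\mu$ be a probability measure on $\mathbb S^{d-1}$ such that $\|\mathbb E_{\mu'}[UU^\top]\|_{\rm op}\le\lambda$ for every probability measure $\mu'\le e^{2\varepsilon}\mu$. Let $R$ be uniform on $SO(d)$ and $F(R):=\int h(Ru)\,d\mu(u)$. Then*
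$$
\mathbb E[F(R)^\alpha]\le\exp\big(4\lambda\varepsilon\,\alpha(\alpha-1)\big)\qquad\text{for all }\alpha\notin(0,1).
$$

**Proof.** We have $e^{-\varepsilon}\le h\le e^\varepsilon$. If $\alpha\le0$ and $4\lambda(1-\alpha)\ge1$, the result follows from $F^\alpha\le e^{|\alpha|\varepsilon}$. In the remaining cases, define $r$ by $1/r=1+2\lambda(\alpha-1)$. Then
$$
0<r\le2,\qquad 1-r=2\lambda r(\alpha-1). \tag{6}
$$
Let $\Delta$ be the spherical Laplacian and $h_t=e^{t\Delta}h$. For $t>0$, the function $h_t$ is smooth and takes values in $[\inf h,\sup h]$. Set
$$
\Phi_t(R):=\int h_t(Ru)^r\,d\mu(u).
$$
We claim that $\mathbb E[\Phi_t^\alpha]$ is nondecreasing in $t>0$.

For $i<j$, let $\partial_{ij}\varphi(R)$ be the derivative at $a=0$ of $\varphi\big(R\exp(a(e_ie_j^\top-e_je_i^\top))\big)$. These operators are skew-adjoint for Haar measure. For smooth $g$ on the sphere and $y=R^\top\nabla g(Ru)$,
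$$
\partial_{ij}[g(Ru)]=y_iu_j-y_ju_i,\qquad \sum_{i<j}\partial_{ij}^2[g(Ru)]=(\Delta g)(Ru). \tag{7}
$$

Fix $t$ and $R$. Let $\widetilde{\mathbb E}$ denote expectation over $U$ drawn from the tilted measure $h_t(Ru)^r\,d\mu(u)/\Phi_t(R)$. Put $b=R^\top\nabla\log h_t(RU)$ and $B=\widetilde{\mathbb E}[bU^\top]$. Applying (7) to $g=h_t^r$ gives
$$
\partial_{ij}\Phi_t=r\Phi_t\,(B_{ij}-B_{ji}),\qquad
\partial_t\Phi_t=\sum_{i<j}\partial_{ij}^2\Phi_t+r(1-r)\,\Phi_t\,\widetilde{\mathbb E}\|b\|^2. \tag{8}
$$
The tilted measure is at most $e^{r\varepsilon}\mu\le e^{2\varepsilon}\mu$. By Cauchy–Schwarz, the $i$th row of $B$ therefore satisfies
$$
\|\widetilde{\mathbb E}[b_iU]\|^2=\sup_{\|v\|=1}\big(\widetilde{\mathbb E}[b_i\langle v,U\rangle]\big)^2\le\lambda\,\widetilde{\mathbb E}[b_i^2].
$$
It follows that
$$
\sum_{i<j}(B_{ij}-B_{ji})^2\le2\|B\|_{\rm F}^2\le2\lambda\,\widetilde{\mathbb E}\|b\|^2. \tag{9}
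$$
Integrating by parts on $SO(d)$ and using (6) and (8), we obtain
$$
\begin{aligned}
\frac{d}{dt}\mathbb E[\Phi_t^\alpha]
&=\alpha r(1-r)\,\mathbb E\big[\Phi_t^\alpha\,\widetilde{\mathbb E}\|b\|^2\big]-\alpha(\alpha-1)\,\mathbb E\Big[\Phi_t^{\alpha-2}\sum_{i<j}(\partial_{ij}\Phi_t)^2\Big]\\
&=\alpha(\alpha-1)r^2\,\mathbb E\Big[\Phi_t^\alpha\Big(2\lambda\,\widetilde{\mathbb E}\|b\|^2-\sum_{i<j}(B_{ij}-B_{ji})^2\Big)\Big].
\end{aligned}
$$
This is nonnegative by (9), which proves the claim.

As $t\to\infty$, $h_t\to1$ uniformly, so $\mathbb E[\Phi_t^\alpha]\le1$ for all $t>0$. As $t\downarrow0$, $h_t\to h$ in $L^1(\sigma)$. Since $Ru\sim\sigma$ for each $u$, we get $\Phi_t\to\Phi_0$ in $L^1(SO(d))$. These functions are uniformly bounded above and away from zero, so $\mathbb E[\Phi_0^\alpha]\le1$. Finally,
$$
|\log F-\log\Phi_0|\le|1-r|\,\varepsilon\le4\lambda\varepsilon|\alpha-1|,
$$
whence $F^\alpha\le\Phi_0^\alpha\exp(4\lambda\varepsilon\alpha(\alpha-1))$. ∎

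### 3.2 Proof of Theorem 1

Condition on the server's randomness. We define $\nu$ by running the server against a user who has no record. In a rotated round, this user sends a uniform $R_t$ and, independently, $M_t(S)$ with $S\sim\sigma$. In a plain round, she applies the mechanism to a fixed dummy record.

Let $q_t(x)$ be the conditional density, relative to $\nu$, of the $t$th message when $X=x$. Its values at different $x$ are within a factor $e^{\varepsilon_t}$. The likelihood of the transcript $z$ is $q(z\mid x)=\prod_tq_t(x)$, and
$$
\frac{dQ_\pi}{d\nu}=\prod_tF_t,\qquad F_t:=\int q_t\,d\pi_{t-1},
$$
where $\pi_{t-1}$ is the posterior after $t-1$ rounds. By Bayes' rule, $\pi_{t-1}\le\exp(s+\sum_{j<t}\varepsilon_j)P$.

In a rotated round with message $(R_t,y)$, we have $q_t(x)=h^{y}(R_tu_t(x))$, where $h^y$ satisfies the hypotheses of Lemma 1 with parameter $\varepsilon_t$. Let $\mu$ be the law of $u_t(X)$ under $\pi_{t-1}$. Any probability measure $\mu'\le e^{2\varepsilon_t}\mu$ is the law of $u_t(X)$ under some $\pi'\le e^{2\varepsilon_t}\pi_{t-1}$, and this $\pi'$ belongs to $\mathcal P(s+\varepsilon_0+2\varepsilon)$. We may thus take $\lambda=\Lambda(s+\varepsilon_0+2\varepsilon)$. Under $\nu$, the rotation $R_t$ is independent of $y$ and the past, so Lemma 1 gives
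$$
\mathbb E_\nu[F_t^\alpha\mid\text{past}]\le e^{c_t\alpha(\alpha-1)}\qquad\text{with }c_t=4\lambda\varepsilon_t.
$$
In a plain round, $F_t\in[e^{-\varepsilon_t},e^{\varepsilon_t}]$ has conditional mean one, which gives the same inequality with $c_t=\varepsilon_t$.

The partial products of $F_t^\alpha e^{-c_t\alpha(\alpha-1)}$ therefore form a supermartingale. As $\sum_tc_t\le\rho$ along every history, (5) follows.

For the last assertion, let $L$ and $L'$ be the densities of $Q_\pi$ and $Q_{\pi'}$. Hölder's inequality and (5) give
$$
\mathbb E_\nu[L^\alpha L'^{\,1-\alpha}]\le\big(\mathbb E_\nu L^{2\alpha-1}\big)^{\frac{\alpha}{2\alpha-1}}\big(\mathbb E_\nu L'^{\,1-2\alpha}\big)^{\frac{\alpha-1}{2\alpha-1}}\le e^{4\rho\alpha(\alpha-1)}.\qquad∎
$$

### 3.3 Proof of Theorem 2

We introduce independent copies of the record and then exchange them for independent copies of the session. By conditioning, assume that $\widehat v$ is deterministic. Let $\beta$ be its success probability, $p=p_\pi(f,\tau)$, and $A_z=\{x:\operatorname{dist}(f(x),\widehat v(z))\le\tau\}$. For $X_1,\dots,X_m$ i.i.d. from $\pi$, define
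$$
K:=\int\prod_{i=1}^mq(z\mid X_i)\,d\nu(z),\qquad E:=\{\operatorname{dist}(f(X_i),f(X_1))\le2\tau\text{ for all }i\}.
$$
We have $\mathbb P(E)\le p^{m-1}$, and $E$ holds whenever all the $X_i$ lie in a common $A_z$. By the inequalities of Jensen and Hölder,
$$
\beta^m\le\int\Big(\int_{A_z}q(z\mid x)\,d\pi(x)\Big)^md\nu(z)\le\mathbb E[K1_E]\le p^{(m-1)^2/m}\,(\mathbb EK^m)^{1/m}. \tag{10}
$$
Fubini's theorem gives
$$
\mathbb EK^m=\int\Big(\int\prod_{j=1}^mq(z_j\mid x)\,d\pi(x)\Big)^md\nu^{\otimes m}(z_1,\dots,z_m).
$$
This is the left side of (5), with $\alpha=m$, for the session that repeats the original one $m$ times on the same record. That session has budgets $(m\varepsilon,m\varepsilon_0)$, so $\mathbb EK^m\le\exp(m^2(m-1)\rho_m)$. Substituting in (10) completes the proof. ∎

## 4 Applications in federated learning

### 4.1 The minimax price of protection

We begin with the basic aggregation step, estimation of a mean update. There are $n$ users with i.i.d. records $X_i=(U_i,V_i)\in\mathbb S^{d-1}\times\mathbb N$, where $V_i$ represents the user's other attributes. Let $\mathcal C_D$ be the class of populations under which $U$ is $D$-spread. The estimand is $\psi(P)=\mathbb E_P[U]$.

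A *local protocol* has any finite number of rounds. In each, the public transcript selects a user, who appends a message depending on her record, her private randomness, and the transcript. Public randomness is part of the transcript. Users may speak repeatedly, and we impose no differential privacy, unbiasedness, or communication constraint.

**Definition 2.** A local protocol is *$(k,s)$-protective on $\mathcal C_D$* if the following holds for every $P\in\mathcal C_D$, user $i$, and prior $\pi\le e^sP$. When $X_i\sim\pi$ and the other records are i.i.d. from $P$, no estimator based on the transcript recovers a secret $f(X_i)$ with $p_\pi(f,\tau)\le e^{-k}$ to tolerance $\tau$ with probability greater than $e^{-k/2}$.

Let $\mathfrak M$ be the infimum of $\sup_{P\in\mathcal C_D}\mathbb E_P\|\widehat\psi(Z)-\psi(P)\|^2$ over all such protocols and all estimators.

**Theorem 3.** *Let $1\le D\le d/130$, $s\ge0$, and $k\ge5\log(nd)$. With $\varepsilon_\star$ as in (2),*
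$$
\mathfrak M\asymp\min\Big\{\frac1D,\ \frac{d}{n\,(\varepsilon_\star\wedge d)}\Big\}.
$$
*The upper bound holds for all $k\ge1$ and $D\ge1$.*

**Proof of the upper bound.** The estimator $\widehat\psi=0$ needs no messages, and by (3) its risk is $\|\psi(P)\|^2\le\Lambda(0)\le1/D$.

For the second term we use [6, Section 4.1]: for $0<\varepsilon\le d$, PrivUnit is $\varepsilon$-locally private and unbiased, and its output has squared norm $\lesssim d/(\varepsilon\wedge\varepsilon^2)$. Let each user apply it once with $\varepsilon=(\varepsilon_\star\wedge d)/768$. The average of the messages has risk $\lesssim d/(n(\varepsilon_\star\wedge d))$.

By Theorem 2 with $m=4$, reconstruction succeeds with probability at most $\exp(12\varepsilon\Lambda(s+8\varepsilon)-9k/16)$. It thus suffices to show that $\varepsilon\Lambda(s+8\varepsilon)\le k/192$. Put $\varepsilon'=kD/(s+\sqrt{kD})$. If $\varepsilon'\le k$, then $\varepsilon\le k/384$, and we use $\Lambda\le1$. Otherwise $\varepsilon\le\varepsilon'/384\le\sqrt{kD}/384$, and (3) gives
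$$
\varepsilon\Lambda(s+8\varepsilon)\le\frac{\varepsilon'}{384}\cdot\frac{2(s+\sqrt{kD})}{D}=\frac{k}{192}.\qquad∎
$$

See Appendix A for the lower bound. We show there that a more accurate protocol must disclose a direction correlated with some user's update. We then build a population that $n$ samples cannot distinguish from a simple one, but in which each value of the secret is tied to a hidden subspace or cluster. An adversary who knows the population uses the disclosed direction to identify that value.

### 4.2 Generalized linear models

Consider a convex loss $\ell(\theta;x,y)=\phi(\langle\theta,x\rangle,y)$. Its gradient is a multiple of $x$, so its direction is $\pm x/\|x\|$ for every $\theta$. Definition 1 is insensitive to signs. A single assumption on the covariates therefore covers every parameter that the server might send, even maliciously.

**Corollary 1.** *Suppose that $x/\|x\|$ is $D$-spread with $D\ge1$, that $\Theta$ is closed and convex with diameter $B$, and that gradients have norm at most $L$. For $k\ge96$ and $s\ge0$, there is a one-pass private stochastic gradient method that gives the protection in Definition 2 and has expected excess risk*
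$$
\lesssim\frac{LB}{\sqrt n}\sqrt{\frac d{\varepsilon_\star\wedge d}}.
$$

**Proof.** Use the separated mechanism of [6, Section 4], with $\varepsilon=c(\varepsilon_\star\wedge d)$ for the direction and $\varepsilon_0=1$ for the magnitude. It is unbiased and has second moment $\lesssim L^2d/\varepsilon$. The standard bound for averaged projected stochastic gradient descent gives the stated risk.

By Theorem 2, reconstruction succeeds with probability at most $\exp(3+12\varepsilon\Lambda(s+4+8\varepsilon)-9k/16)$. We have $3\le k/32$. For a small numerical $c$, the preceding calculation also bounds the middle term by $k/32$. ∎

For well-conditioned Gaussian covariates, $k\le d$, and $s\le\sqrt{kd}$, the excess risk is inflated by $(d/k)^{1/4}$. The choice $\varepsilon\lesssim k$ gives $(d/k)^{1/2}$.

### 4.3 An alternative mechanism for a known population

The effective parameter has two main terms, $\varepsilon s/D$ and $\varepsilon^2/D$. The second arises because the mechanism must serve an unknown population. With a public reference population it can be removed, at the same order of variance as PrivUnit.

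**Proposition 1.** *Let $U=u(X)$ be $D$-spread under $P$, and let $0<\varepsilon\le D$. There is a mechanism depending on $P$ such that $\mathbb E[Z\mid X]=U$ almost surely, $\mathbb E_P\|Z\|^2\lesssim d/\varepsilon$, and*
$$
\mathsf D_\alpha(Q_\pi\|Q_P)\le\alpha\,\varepsilon s/D\qquad\text{for all }s\ge0,\ \pi\in\mathcal P(s),\ \alpha>1.
$$

**Proof.** Van Handel [21, Corollary 1.2] proves the following. If a centered vector $W$ satisfies $\mathbb P(|\langle v,W\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, it can be coupled with $G\sim\mathsf N(0,I)$ so that $W=c\,\mathbb E[G\mid W]$, with $c$ universal. After centering and scaling, this gives $U=\mathbb E_PU+CD^{-1/2}\,\mathbb E[G\mid U]$.

The user samples $G$ given $U$, draws an independent standard Gaussian $G'$, and sets $Y=\sqrt\gamma\,G+\sqrt{1-\gamma}\,G'$ with $\gamma=\varepsilon/D$. The message $Z=\mathbb E_PU+CY/\sqrt\varepsilon$ has the stated mean and second moment.

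Under $\pi$, the density $g$ of $G$ relative to the Gaussian measure is at most $e^s$. By Nelson's hypercontractive inequality [18], the corresponding density of $Y$ has $L^\alpha$ norm at most $\|g\|_{1+\gamma(\alpha-1)}\le e^{s\gamma(\alpha-1)}$. This is the claimed divergence bound. ∎

## 5 Discussion and conclusion

For symmetric mechanisms and well-spread data, the worst-case privacy parameter greatly overstates what an adversary learns about any fixed secret. Substantial leakage requires $\varepsilon\gtrsim\sqrt D$ or substantial side information, and the resulting tradeoff with accuracy is optimal among local protocols. The deep-network experiments of [6] all use $\varepsilon\le5\sqrt d$. Whether their updates have effective dimension near $d$ is an empirical question that we do not address.

The guarantee depends on the tails of the adversary's prior, which a small sample cannot certify. It gives no improvement against an adversary who has narrowed the record to a few candidates, as in membership inference, and the last row of our table shows that this limitation is inherent. Our lower bound requires $k\gtrsim\log(nd)$, which is the regime in which a union bound protects all $n$ users at once. The exact price for shorter secrets remains open, as does the question of whether fast structured rotations give the same amplification.

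## References

[1] H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

[2] H. Asi, V. Feldman, J. Nelson, H. Nguyen, and K. Talwar. Fast optimal locally private mean estimation via random projections. *NeurIPS*, 2023.

[3] B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.

[4] L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[5] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.

[6] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.

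[7] J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

[8] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[9] M. Cairney-Leeming, S. Bombari, and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

[10] E. Carlen, E. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.

[11] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[12] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] J. Hayes, S. Mahloujifar, and B. Balle. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.

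[14] Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. *ESORICS*, 2019.

[15] D. Kifer and A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.

[16] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[17] B. Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. 2025.

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[19] C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Rényi Pufferfish privacy: general additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024.

[20] R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

[21] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

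[22] H. Xiao and S. Devadas. PAC privacy: automatic privacy measurement and control of data processing. *CRYPTO*, 2023.

## A Proof of the lower bound in Theorem 3

Let $N=\lceil e^k\rceil$, $a^2=1/(320D)$, and $\Theta=[-a,a]^d$. For $\theta\in\Theta$, let $P_\theta$ be the law of $(U,V)$, where $V$ is uniform on $\{1,\dots,N\}$ and, independently,
$$
U=\frac{\theta+G}{\|\theta+G\|},\qquad G\sim\mathsf N(0,I_d).
$$
Write $G=\chi S$, where $\chi=\|G\|$ and $S\sim\sigma$ are independent. We will also use other laws for $S$.

### A.1 Spread of the populations

**Lemma 2.** *Let $S$ be any random unit vector independent of $\chi$, let $\theta\in\Theta$, and let $U=(\theta+\chi S)/\|\theta+\chi S\|$. For every unit $v$,*
$$
\mathbb Ee^{D\langle v,U\rangle^2}\le0.01+1.11\,\mathbb Ee^{8D\langle v,S\rangle^2}.
$$
*The right side is at most $1.3$ if $S$ is uniform on the sphere of a subspace of dimension at least $64D$. In particular, $P_\theta\in\mathcal C_D$.*

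**Proof.** We have $\|\theta\|^2\le d/(320D)\le d/16$. On the event $\chi\ge\sqrt d/2$, it follows that $\|\theta+\chi S\|\ge\chi/2\ge\sqrt d/4$. Thus $|\langle v,U\rangle|\le4\|\theta\|/\sqrt d+2|\langle v,S\rangle|$, and
$$
D\langle v,U\rangle^2\le0.1+8D\langle v,S\rangle^2.
$$
The complementary event has probability at most $e^{-d/4}$ by the chi-square Chernoff bound, so it contributes at most $e^{D-d/4}\le0.01$. The second assertion follows from (4). ∎

### A.2 Accuracy forces correlation

Fix a local protocol. Under $P_\theta$, set $\xi_i=\mathbb E_\theta[G_i\mid Z]$, and let
$$
J:=\sup_{\theta\in\Theta}\max_i\mathbb E_\theta\|\xi_i\|^2\le d.
$$
The next lemma is the van Trees argument [12], in the form used for interactive protocols in [4].

**Lemma 3.** *Every estimator satisfies*
$$
\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\psi-\psi(P_\theta)\|^2\ge\frac{d/4}{nJ+3200\,dD}.
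$$

**Proof.** Projecting onto the unit ball, we may assume $\widehat\psi$ is bounded. Write $\psi(\theta)=\psi(P_\theta)$ and $\Xi=\sum_i\xi_i$. Differentiating the Gaussian density gives $\nabla_\theta\mathbb E_\theta[\varphi(Z)]=\mathbb E_\theta[\varphi(Z)\Xi]$ for bounded $\varphi$.

Given the past, each message depends only on its sender's record and randomness. By induction over rounds, the $G_i$ are independent conditionally on $Z$. Hence $\mathbb E_\theta\langle\xi_i,\xi_j\rangle=\mathbb E\langle G_i,G_j\rangle=0$ for $i\ne j$. We conclude that $\mathbb E_\theta\Xi=0$ and $\mathbb E_\theta\|\Xi\|^2\le nJ$.

Draw $\theta$ from the product $\zeta$ of the usual squared-cosine densities on $[-a,a]$. It vanishes on the boundary of $\Theta$, and $\mathbb E\|\nabla\log\zeta\|^2\le10d/a^2=3200\,dD$. Integration by parts gives
$$
\mathbb E[\operatorname{div}\psi(\theta)]=\mathbb E\big\langle\widehat\psi-\psi(\theta),\ \Xi+\nabla\log\zeta(\theta)\big\rangle.
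$$
The second vector on the right has mean square at most $nJ+3200\,dD$. By Jensen's inequality,
$$
\operatorname{div}\psi(\theta)=\mathbb E\frac{d-1}{\|\theta+G\|}\ge\frac{d-1}{\sqrt{d+\|\theta\|^2}}\ge\frac{\sqrt d}2.
$$
Cauchy–Schwarz completes the proof. ∎

### A.3 Correlation permits reconstruction

The following lemma, together with Lemma 3 and $J\le d$, gives the lower bound in Theorem 3.

**Lemma 4.** *If the protocol is $(k,s)$-protective on $\mathcal C_D$, then $J\le2048\,\varepsilon_\star$.*

**Proof.** Suppose that $\mathbb E_\theta\|\xi_i\|^2\ge2048\,\varepsilon_\star$ for some $\theta$ and $i$. Let $w(Z)=\xi_i/\|\xi_i\|$, taking any unit vector where this is undefined. Define
$$
\eta:=1024\,\varepsilon_\star/d,\qquad \mathcal E:=\{\langle w(Z),S_i\rangle^2\ge\eta\}.
$$
By conditional Jensen and Cauchy–Schwarz,
$$
2\eta d\le\mathbb E_\theta\langle w,G_i\rangle^2\le\eta d+\sqrt{d(d+2)\,\mathbb P_\theta(\mathcal E)}.
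$$
Since $\eta d\ge1024$, we obtain $\mathbb P_\theta(\mathcal E)\ge d^{-2}$.

**Step 1: keys.** We construct a random *key* $\kappa$, jointly distributed with $S\sim\sigma$, and a rule by which a key *accepts* a unit vector. For each fixed unit vector $w$, they will satisfy:

(i) $\mathbb P(\kappa\text{ accepts }w)\le e^{-2k}$;

(ii) $\mathbb P(\kappa\text{ accepts }w\mid S)\ge\frac12$ whenever $\langle w,S\rangle^2\ge\eta$.

Let $\Pi_H$ be the projection onto a uniformly random $m$-dimensional subspace $H$. Concentration of $1$-Lipschitz functions on the sphere gives
$$
\mathbb P\Big(\|\Pi_Hw\|\ge\frac{\sqrt m+3\sqrt k}{\sqrt d}\Big)\le\exp\Big(-\frac{9k(d-1)}{2d}\Big)\le e^{-2k}. \tag{11}
$$

*Case A: $s\le\sqrt{kD}$ or $D\le k$.* Here $\varepsilon_\star\ge(k+\sqrt{kD})/2$. Let $m=\lceil64D\rceil\le65D\le d/2$, so that $\eta d\ge18(k+\sqrt{km})$. The key is a uniform $m$-dimensional subspace $H$, and $S$ is uniform on its unit sphere. The key accepts $w$ on the event in (11), which gives (i).

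Given $S$, write $t=\langle w,S\rangle^2$. Then $\|\Pi_Hw\|^2$ has the law of $t+(1-t)Y$, with $Y\sim\mathrm{Beta}(\frac{m-1}2,\frac{d-m}2)$. The variable $Y$ has mean at least $(m-1)/d$ and variance at most $2m/d^2$. By Cantelli's inequality, $Y\ge y_0:=(m-3\sqrt m)/d$ with probability at least $\frac12$. As $y_0\le\frac12$, on this event and for $t\ge\eta$ we have
$$
d\,\|\Pi_Hw\|^2\ge m-3\sqrt m+\eta d/2\ge(\sqrt m+3\sqrt k)^2.
$$
This proves (ii).

*Case B: $s>\sqrt{kD}$ and $D>k$.* Here $s>k$ and $\varepsilon_\star\ge k+kD/(2s)$. Let $\gamma=\min\{1,\sqrt{s/(32D)}\}$. Then $\gamma^2\varepsilon_\star\ge k/64$, so
$$
\gamma^2\eta d\ge16k\ge(1+3\sqrt k)^2.
$$
Let $(\kappa,S)$ be a uniformly random pair of unit vectors with inner product $\gamma$. The key accepts $w$ if $|\langle w,\kappa\rangle|\ge(1+3\sqrt k)/\sqrt d$. Property (i) is (11) with $m=1$. Given $S$, the vector $\kappa-\gamma S$ is symmetric. Hence $|\langle w,\kappa\rangle|\ge\gamma|\langle w,S\rangle|$ with probability at least $\frac12$, which gives (ii).

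**Step 2: the population and the prior.** Draw independent keys $\kappa_1,\dots,\kappa_N$. Given these keys, define $\pi$ as follows. Draw $V$ uniformly, draw $S$ from its conditional law given the key $\kappa_V$, and set $U=(\theta+\chi S)/\|\theta+\chi S\|$ with $\chi$ independent.

In Case A, take $P=\pi$. By Lemma 2, $P\in\mathcal C_D$ for every realization of the keys.

In Case B, take $P=(1-e^{-s})P_\theta+e^{-s}\pi$. Given a key, $S=\gamma\kappa+\sqrt{1-\gamma^2}\,S'$, with $S'$ uniform on the unit sphere of $\kappa^\perp$. By (4),
$$
\mathbb Ee^{8D\langle v,S\rangle^2}\le e^{16D\gamma^2}\,\mathbb Ee^{16D\langle v,S'\rangle^2}\le\sqrt2\,e^{s/2}.
$$
Lemma 2 and $s>1$ then give $\mathbb E_Pe^{D\langle v,U\rangle^2}\le1.3+1.6\,e^{-s/2}\le e$. Again $P\in\mathcal C_D$ for every realization.

In both cases $\pi\le e^sP$, and the secret $f(X)=V$ has $p_\pi(f,0)=1/N\le e^{-k}$.

**Step 3: the attack.** The adversary knows the keys. It forms the list $\mathcal L=\{j:\kappa_j\text{ accepts }w(Z)\}$ and guesses a uniformly random element, or anything if the list is empty. We average its success probability over the keys. In Case B, we first replace the law of the other users by $P_\theta$, which changes probabilities by at most $ne^{-s}\le ne^{-k}$.

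The labels $V_1,\dots,V_n$ are distinct except with probability $n^2e^{-k}$. Conditionally on distinct labels, no key is used twice, so $S_1,\dots,S_n$ are i.i.d. uniform. On this event, the labels, the $G_j$, and the transcript have the same joint law as under $P_\theta$. Given all these variables, $\kappa_{V_i}$ has its conditional law given $S_i$. Property (ii) therefore yields
$$
\mathbb P(V_i\in\mathcal L)\ge\tfrac12\big(d^{-2}-n^2e^{-k}\big).
$$

Given the labels, the keys with indices outside $\{V_1,\dots,V_n\}$ are independent of $Z$. By (i), the probability that any of them accepts $w(Z)$ is at most $Ne^{-2k}\le2e^{-k}$. Outside this event, $|\mathcal L|\le n$. The attack thus succeeds with probability at least
$$
\frac1n\Big(\frac1{2d^2}-\frac{n^2e^{-k}}2-2e^{-k}\Big)-ne^{-k}\ \ge\ \frac1{2nd^2}-4ne^{-k}\ \ge\ \frac1{4nd^2}\ >\ e^{-k/2},
$$
where we used $k\ge5\log(nd)$ and $d\ge130$. Some realization of the keys achieves at least this average, contradicting Definition 2. ∎
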